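# Matrix Kiefer-Wolfowitz by Completing a Square

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal designs tell a learner which questions are worth asking. Their use in human preference elicitation rests on a matrix version of the Kiefer-Wolfowitz theorem. It says that maximizing a determinant is the same as minimizing the worst-case prediction variance, and that a sparse optimum exists. We give a simpler proof of the whole theorem. The main idea is to obtain the sufficiency of the optimality condition from uniqueness. A single sum of squares shows both that the worst-case variance is at least the dimension and that only one design matrix attains this value. The proof is self-contained and uses no concavity, arithmetic-geometric mean inequality, eigenvalues, or duality.

## 1 Introduction

An *optimal design* is a distribution over experiments that gathers as much information as possible about an unknown parameter [13]. Mukherjee et al. [11] use such designs to decide which lists of answers a human should annotate. Each list is a matrix, and their main tool is a matrix form of the equivalence theorem of Kiefer and Wolfowitz [8]. In statistics, this is called the *multiresponse* setting, where the equivalence goes back to Fedorov [3].

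The theorem connects two problems in dimension $d$. A *D-optimal* design maximizes the determinant of the design matrix. A *G-optimal* design minimizes the largest prediction variance over the lists. The two problems have the same solutions, the optimal variance is $d$, and some solution uses at most $d(d+1)/2$ lists.

The usual proofs of the equivalence have three parts. A trace identity shows that the largest variance is at least $d$. A perturbation shows that a D-optimal design attains $d$. Finally, a determinant inequality shows that any design attaining $d$ is D-optimal. The last part relies on the concavity of $\log\det$ [8, 9, 11] or on the *arithmetic-geometric mean (AM-GM)* inequality for eigenvalues [2]. We show that it can be dropped.

Our contributions are as follows:

1. We prove Theorem 1 of [11] in full, including its support bound (Section 3). One completed square replaces the first and third parts above. It also shows that the optimal design matrix is unique.
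2. We show that the same argument covers compact families of lists (Section 3).
3. We compare the proof, step by step, with the shortest earlier proofs that we know (Section 4).

## 2 Setting

**Notation:** We write $[L]=\{1,\dots,L\}$, and $\Delta^L$ for the set of probability vectors in $\mathbb{R}^L$. A vector $w\in\mathbb{R}^L$ has mass $m(w)=\sum_i w(i)$ and support $\mathrm{supp}(w)=\{i: w(i)\neq 0\}$. The $d\times d$ identity matrix is $I$.

**Setup:** List $i\in[L]$ is a matrix $A_i\in\mathbb{R}^{d\times M}$. For any $w\in\mathbb{R}^L$, let
$$V_w=\sum_{i=1}^L w(i)A_iA_i^\top .$$
A *design* is a vector $\pi\in\Delta^L$. Its *design matrix* $V_\pi$ is symmetric and positive semi-definite.

**Objective:** The two design criteria are
$$f(\pi)=\log\det(V_\pi),\qquad g(\pi)=\max_{i\in[L]}\mathrm{Tr}(A_i^\top V_\pi^{-1}A_i). \tag{1}$$
As usual, $f(\pi)=-\infty$ and $g(\pi)=+\infty$ when $V_\pi$ is singular.

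The work closest to our argument is Harman and Pronzato [5]. For $M=1$, they deduce two trace bounds from the Kiefer-Wolfowitz theorem and use them to discard points that cannot support an optimal design. We derive the same two bounds directly and add them to prove the theorem. Appendix B credits the remaining ingredients.

## 3 Matrix Kiefer-Wolfowitz Without Concavity

This section states the theorem and explains the idea of its proof. The statement is Theorem 1 of [11], together with the classical uniqueness of the optimal design matrix.

**Theorem 1 (Matrix Kiefer-Wolfowitz).** *Suppose that the columns of $A_1,\dots,A_L\in\mathbb{R}^{d\times M}$ together span $\mathbb{R}^d$. For any design $\pi_*$, these three conditions are equivalent:*

*(a) $\pi_*$ minimizes $g$ over $\Delta^L$.*

*(b) $\pi_*$ maximizes $f$ over $\Delta^L$.*

*(c) $g(\pi_*)=d$.*

*All such designs have the same design matrix, and there is one with $|\mathrm{supp}(\pi_*)|\le d(d+1)/2$.*

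*Proof.* Take any maximizer $\mu$ of $f$ and choose coordinates in which $V_\mu=I$. Mixing $\mu$ with another design $\pi$ cannot increase the determinant. This gives $\mathrm{Tr}(V_\pi)\le d$, and in particular $g(\mu)\le d$. Averaging over $\mu$ gives $g(\pi)\ge\mathrm{Tr}(V_\pi^{-1})$. The two bounds add up to a square,
$$g(\pi)-d\;\ge\;\mathrm{Tr}\big((V_\pi-I)V_\pi^{-1}(V_\pi-I)\big). \tag{2}$$
So the minimum of $g$ is $d$, and it is attained exactly when $V_\pi=V_\mu$. The support bound follows by cancelling a linear dependence. Appendix A.1 gives all the details. ∎

The saving comes from the choice of the average. The classical lower bound averages the variances of $\pi$ over $\pi$ itself. The result is always $d$, so it says nothing about $\pi$, and a second inequality is needed to compare determinants. Averaging over $\mu$ retains the distance between $V_\pi$ and $V_\mu$. A design with $g(\pi)=d$ then has the same matrix as $\mu$, and there are no determinants left to compare.

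Mukherjee et al. [11] remark that the number of lists may be infinite. Our proof covers this case too.

**Corollary 2 (Infinitely many lists).** *Let $\mathcal{A}\subset\mathbb{R}^{d\times M}$ be a compact set of matrices whose columns together span $\mathbb{R}^d$. Then Theorem 1 holds for finitely supported distributions on $\mathcal{A}$, with the maximum in (1) taken over $\mathcal{A}$.*

We prove this in Appendix A.2.

## 4 Comparison

We compare our proof with two earlier ones.

**(1) Concavity:** This is the proof in [11], which adapts [9] and follows the plan of [8]. It computes the gradient of $f$ and applies first-order optimality conditions in both directions. Their sufficiency rests on the concavity of $\log\det$, which is taken as known.

**(2) AM-GM:** This is the shortest variant that we know. It replaces concavity with the inequality $\det(H)\le(\mathrm{Tr}(H)/d)^d$ for positive semi-definite $H$. Section 1.1 of Bloom et al. [2] gives this step for vectors, and it carries over to matrices.

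| Claim | Concavity | AM-GM | This paper |
|---|---|---|---|
| (b) implies $g\le d$ | Gradient of $\log\det$ | Gradient of $\log\det$ | One coefficient of a polynomial |
| $g\ge d$ | Trace identity | Trace identity | The square (2) |
| (c) implies (b) | Concavity of $\log\det$ | Eigenvalues and AM-GM for $d$ numbers | Nothing further |
| Support bound | Equal variances on the support, then elimination | Equal variances on the support, then elimination | Elimination |

*Table 1: What each proof uses for each claim.*

Our entries in the first and last rows are streamlined forms of known arguments, and either earlier proof could adopt them. The structural difference is in the middle rows. There the earlier proofs need two separate arguments, one of which imports a determinant inequality with a proof of its own. We need one argument, and it is checked by multiplying out $(V-I)V^{-1}(V-I)$. It also gives uniqueness, for which the earlier proofs need strict concavity or the equality case of AM-GM.

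## 5 Conclusions

We prove the matrix Kiefer-Wolfowitz theorem from the existence of a maximum on a compact set and elementary linear algebra. The determinant serves only to produce a design with $g\le d$ and a small support. One square then identifies all optimal designs. The theorem itself is not new, and our contribution is the simpler route to it.

The argument depends on the form of $g$, whose two trace bounds complete a square. It does not replace the general equivalence theorems for arbitrary concave criteria [7, 15].

## References

[1] E. V. Belmega, S. Lasaulce, and M. Debbah. A trace inequality for positive definite matrices. *Journal of Inequalities in Pure and Applied Mathematics*, 10(1), Article 5, 2009.

[2] T. Bloom, L. Bos, N. Levenberg, and S. Waldron. On the convergence of optimal measures. arXiv:0808.0762, 2008.

[3] V. V. Fedorov. The design of experiments in the multiresponse case. *Theory of Probability and Its Applications*, 16(2):323–332, 1971.

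[4] P. M. Gruber and F. E. Schuster. An arithmetic proof of John's ellipsoid theorem. *Archiv der Mathematik*, 85:82–88, 2005. arXiv:1207.7246.

[5] R. Harman and L. Pronzato. Improvements on removing nonoptimal support points in D-optimum design algorithms. *Statistics & Probability Letters*, 77:90–94, 2007. arXiv:0706.4394.

[6] S. Karlin and W. J. Studden. Optimal experimental designs. *Annals of Mathematical Statistics*, 37:783–815, 1966.

[7] J. Kiefer. General equivalence theory for optimum designs (approximate theory). *Annals of Statistics*, 2:849–879, 1974.

[8] J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. *Canadian Journal of Mathematics*, 12:363–366, 1960.

[9] T. Lattimore and C. Szepesvári. *Bandit Algorithms*, Chapter 21. Cambridge University Press, 2020.

[10] D. R. Lewis. Ellipsoids defined by Banach ideal norms. *Mathematika*, 26:18–29, 1979.

[11] S. Mukherjee, A. Lalitha, K. Kalantari, A. Deshmukh, G. Liu, Y. Ma, and B. Kveton. Optimal design for human preference elicitation. In *Advances in Neural Information Processing Systems*, 2024. arXiv:2404.13895.

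[12] F. Pukelsheim. On linear regression designs which maximize information. *Journal of Statistical Planning and Inference*, 4:339–364, 1980.

[13] F. Pukelsheim. *Optimal Design of Experiments*. SIAM, 2006.

[14] J. B. Rosen. Existence and uniqueness of equilibrium points for concave N-person games. *Econometrica*, 33:520–534, 1965.

[15] P. Whittle. Some general points in the theory of optimal experimental design. *Journal of the Royal Statistical Society, Series B*, 35:123–130, 1973.

## A Proofs

The proofs below use no result from the works cited above.

### A.1 Proof of Theorem 1

Because the columns span $\mathbb{R}^d$, the uniform design has a positive definite design matrix. So the continuous function $\det(V_\pi)$ attains a positive maximum on the compact set $\Delta^L$. Let $\mu$ be any maximizer.

By Gram-Schmidt, there is an invertible $P$ with $PV_\mu P^\top=I$. Replacing each $A_i$ with $PA_i$ turns $V_w$ into $PV_wP^\top$. This leaves $g$ unchanged and adds a constant to $f$. We may therefore assume that $V_\mu=I$. Comparing $\mu$ with the design $w/m(w)$ gives
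$$\det(V_w)\le m(w)^d\quad\text{for all non-zero } w\ge 0. \tag{3}$$

**Step 1 (trace bound):** Let $\pi$ be any design. For every $s>0$, inequality (3) with $w=s\mu+\pi$ reads
$$\det(sI+V_\pi)\le(s+1)^d .$$
Both sides are polynomials in $s$ with leading term $s^d$. Their coefficients of $s^{d-1}$ are $\mathrm{Tr}(V_\pi)$ and $d$. Since $s$ can be arbitrarily large,
$$\mathrm{Tr}(V_\pi)\le d. \tag{4}$$
When $\pi$ is the point mass at $i$, this says that $\mathrm{Tr}(A_i^\top A_i)\le d$. Hence $g(\mu)\le d$.

**Step 2 (equivalence):** Let $\pi$ be any design with an invertible matrix $V=V_\pi$. A maximum is at least an average, so
$$g(\pi)\ge\sum_{i=1}^L\mu(i)\,\mathrm{Tr}(A_i^\top V^{-1}A_i)=\mathrm{Tr}(V^{-1}V_\mu)=\mathrm{Tr}(V^{-1}).$$
Together with (4), this gives
$$g(\pi)-d\;\ge\;\mathrm{Tr}(V^{-1}+V-2I)\;=\;\mathrm{Tr}\big((V-I)V^{-1}(V-I)\big).$$
The right-hand side is the sum of $b^\top V^{-1}b$ over the columns $b$ of $V-I$. It is zero if $V=I$ and positive otherwise, because $V^{-1}$ is positive definite. Thus $g(\pi)=g(\mu)=d$ if $V_\pi=V_\mu$, and $g(\pi)>d$ for all other designs, including the singular ones.

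It follows that (a) and (c) are each equivalent to $V_{\pi_*}=V_\mu$, which implies (b). Conversely, (b) implies (c), because $\mu$ was an arbitrary maximizer and $g(\mu)=d$.

**Step 3 (support):** Now take $\mu$ to be a maximizer whose support $S$ is as small as possible, and suppose that $|S|>d(d+1)/2$. Then the symmetric matrices $A_iA_i^\top$, $i\in S$, are linearly dependent. So $V_\eta=0$ for some $\eta\neq0$ supported in $S$. Choose the sign of $\eta$ so that $m(\eta)\ge0$. Then $\eta$ has a positive entry, and we rescale it by a positive factor so that $\max_{i\in S}\eta(i)/\mu(i)=1$.

The vector $w=\mu-\eta$ satisfies
$$w\ge0,\qquad \mathrm{supp}(w)\subsetneq S,\qquad V_w=V_\mu,\qquad m(w)\le1. \tag{5}$$
Since $\det(V_w)=1$, inequality (3) forces $m(w)=1$. So $w$ is a maximizer with a smaller support, a contradiction. ∎

### A.2 Proof of Corollary 2

With finitely supported weights, Appendix A.1 uses the finiteness of the family only to show that the determinant attains a positive maximum. We check this for $\mathcal{A}$.

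Finitely many matrices in $\mathcal{A}$ already span $\mathbb{R}^d$, so some design has a positive determinant. Let $\pi$ be any such design, and suppose that it has more than $D=d(d+1)/2$ support points. The construction of $w$ in (5) does not use optimality, so it applies with $\pi$ in place of $\mu$. The design $w/m(w)$ has a smaller support, and its determinant is $m(w)^{-d}\det(V_\pi)\ge\det(V_\pi)$.

By repeating this, we see that it suffices to maximize over designs with at most $D$ support points. These are parameterized by the compact set $\Delta^D\times\mathcal{A}^D$, on which the determinant is continuous. So the maximum is attained. ∎

## B Related Work

Kiefer and Wolfowitz [8] proved the equivalence for vectors, along with the uniqueness of the optimal design matrix. Fedorov [3] extended the equivalence to multiple responses. Other proofs use game theory [6], directional derivatives of concave criteria [7, 15], or convex duality [12]. The geometric counterpart is John's ellipsoid theorem. Its short proof by Gruber and Schuster [4] also normalizes the optimum to the identity. It obtains sufficiency and uniqueness from Minkowski's determinant inequality.

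Each of our steps has a precedent. Step 1 is the classical first-order condition, written as an expansion of the determinant in the manner of the standard proof of Lewis's lemma [10]. Step 3 is the elimination from the proof of Carathéodory's theorem. Using homogeneity to save one support point is also a known device; see Chapter 8 of [13] for bounds of this kind.

The two trace bounds in Step 2 appear, for $M=1$, in Section 2 of Harman and Pronzato [5]. They take the equivalence theorem and uniqueness as known, and use the bounds to estimate an eigenvalue. Adding two first-order conditions to prove uniqueness is a standard idea in concave games [14]. Belmega et al. [1] prove a generalization of $\mathrm{Tr}\big((U-V)(V^{-1}-U^{-1})\big)\ge0$ for that purpose, and our square is the case $U=I$. What we add is the observation that this step yields the lower bound and sufficiency together, so that the equivalence theorem needs neither concavity nor AM-GM. We are not aware of an earlier proof that proceeds in this way.
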